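# PINNED VORTICES AND SPURIOUS LOCAL MINIMIZERS IN VARIATIONAL PTYCHOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal algorithms for the least square phase retrieval model (LSPR) and its regularized version are known to converge to critical points. We study these points for two-dimensional ptychography. Fix a probe without zeros, an overlapping raster scan of side $L$, and the amplitude, Poisson or intensity metric. Take any complex object that is regular, meaning that it and its diffraction patterns stay away from zero and that groups of neighboring frames determine it stably. We prove that a Gaussian perturbation of its modulus, of relative size only $\mathrm{polylog}(L)/L$, creates with high probability a spurious local minimizer containing a phase vortex. For large $L$, a perturbation of any small fixed size $\eta$ creates at least $\exp(\eta^{\gamma}L^2)$ local minimizers, where $\gamma$ is a constant, and their vortex charges can be prescribed independently. They survive sufficiently weak noise and sufficiently weak $L^0$, $L^1$ or total variation regularization. Consequently, no such probe and overlap give a benign landscape for almost all objects and all scan sizes. For LSPR, we also show that these minimizers trap the preconditioned proximal algorithm under its descent stepsizes, and that a symmetric random start leaves at least a constant times $L^2/k^2$ defects after $k\ll L$ iterations.

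**Key words.** Phase retrieval; Ptychography; Variational model; Spurious local minimizer; Phase vortex; Smoothed analysis; Regularization.

**AMS subject classifications.** 49N45, 65K10, 78A46, 90C26

## 1. Introduction.

In ptychography, a localized probe is moved across an object $x\in\mathbb C^n$ and a diffraction pattern is recorded at each position. If $\mathcal A$ denotes the resulting masked Fourier transform and $f=|\mathcal Ax|^2$, the task is to

$$\text{find } u\in\mathbb C^n \quad\text{such that}\quad |\mathcal Au|^2=f. \tag{1.1}$$

Building on the factorization theory of Hayes [11], Chen and Fannjiang [9] proved that a random probe with oversampled patterns determines $x$ up to a global phase. They also proved local linear convergence of two projection methods. A basin of attraction for one-dimensional short-time Fourier data was established in [5].

The global theory of first-order methods is much weaker. Hesse *et al.* [12] proved convergence to a critical point of a constrained formulation. Chang, Marchesini, Lou and Zeng [8] introduced the models LSPR and Reg-LSPR, which accommodate noise and regularization, and proved convergence of their Partially Preconditioned Proximal Alternating Linearized Minimization (P³ALM) to a critical point. They left open the classification of the critical points for masked Fourier data, with or without noise. Their point of comparison was the theorem of Sun, Qu and Wright [19]: for sufficiently many Gaussian measurements the landscape is *benign*, that is, every local minimizer is the true object up to phase. For coded diffraction patterns, Cai *et al.* [7] recently proved such a theorem for an overparameterized loss.

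Experience suggests that locality changes the picture. Stagnation associated with phase singularities has long been observed in Fourier phase retrieval [10], and stagnation in ptychography is reported in [9]. In related variational problems, stable windings or pinned vortices have been obtained from the topology of the domain [16], from a prescribed weight in the Ginzburg–Landau energy [2], and from the special form of nearest-neighbor lattice potentials [1, 13]. None of these mechanisms is at hand for a general probe on a square scan. The loss couples all pixels of a window through an arbitrary object, and neither the shape nor the energy of a vortex core is known.

We develop a pinning argument that needs no information about the core. It applies to an arbitrary regular object after a very small random perturbation, in the spirit of smoothed analysis [18]. The contributions are as follows.

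1) A perturbation of relative size $\mathrm{polylog}(L)/L$ already creates a spurious local minimizer of LSPR (Theorem 1). Its loss per frame is $O(L^{-2}\log L)$, while its relative error is at least of order $(\log L)^{-1/2}$.

2) A perturbation of small size $\eta$ creates, for large $L$, at least $\eta^\gamma L^2$ sites at which vortex charges can be prescribed independently (Theorem 2). Every prescription is realized by a local minimizer, also under sufficiently weak noise and regularization. Detector noise has the same effect on an unperturbed regular object (Corollary 2.1). No probe without zeros and no fixed overlap can make the landscape benign for almost all objects and all scan sizes (Corollary 2.2).

3) Under the descent stepsizes of [8], and with a convex regularizer or none, these minimizers trap P³ALM (Theorem 3). For LSPR and any stepsizes, a symmetric random start produces defects during a number of iterations proportional to $L$ (Theorem 4).

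To our knowledge, pinning results of this generality were not previously available. The main step combines an energy estimate with an isolation argument of the kind used in combinatorial optimization [15, 4].

Section 2 describes the models and states the main results, and Section 3 gives their algorithmic consequences. Section 4 contains the landscape analysis, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2. Models and main results.

### 2.1. Measurements and regular objects.

For $p\in\mathbb R^2$, let $|p|$ be the maximum norm, and put $S_\rho(j)=\{p:|p-j|\le\rho\}$. For $j\in\mathbb Z^2$ and integer $\rho\geq1$, let $\Gamma_\rho(j)$ be the counterclockwise circuit through the $8\rho$ integer points of $\partial S_\rho(j)$. We translate coordinates freely and omit the center when it is the origin.

The scan step is the unit of length and equals $s$ pixels, so pixels lie in $s^{-1}\mathbb Z^2$. The probe $\omega$ is a function without zeros on the window $\{0,\frac1s,\dots,\frac{w-1}s\}^2$, where $w>s$. The frame at $i\in\mathbb Z^2$ is

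$$\mathcal A_iu=\mathbf F\big(\omega\circ u(i+\cdot)\big).$$

Here $\circ$ is the pointwise product, and $\mathbf F$ is the normalized discrete Fourier transform, with or without zero padding.

Fix an integer $b\ge1$. The *block* $j$ consists of the frames $i$ with $|i-j|\le b$, and $Q_j$ is the square of pixels they illuminate. It contains the pixels of $S_1(j)$ and is contained in $S_a(j)$ for a fixed integer $a$. The scan consists of all frames of the blocks $j\in\{1,\dots,L\}^2$, and $\mathcal A$ stacks these frames. We also allow the periodic scan, in which coordinates are taken modulo $L$.

**Definition 1.** *Let $\mathcal A_Q$ stack the frames of block $0$. A patch $x\in\mathbb C^{Q_0}$ is regular if*

- *(R1) $x$ and $\mathcal A_Qx$ have no zero entries;*
- *(R2) $|\mathcal A_Qu|=|\mathcal A_Qx|$ implies $u=\varrho x$ with $|\varrho|=1$;*
- *(R3) $\Re(\overline{\mathcal A_Qx}\circ\mathcal A_Qh)=0$ implies $h\in\mathbf i\mathbb Rx$.*

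*Fix a compact set $\mathcal K$ of regular patches. An object is regular if its restriction to every $Q_j$, translated to $Q_0$, belongs to $\mathcal K$.*

Thus regularity expresses that (1.1) is well posed on each block.

**Proposition 1.**

*1) Suppose that $\mathbf F$ is zero padded to size at least $2w-1$ in each direction. Then every patch without zeros is regular for almost every probe. For every probe, almost every patch is regular.*

*2) With or without padding, if almost every patch satisfies (R2), then almost every patch is regular.*

See Appendix A.1. In case 1), fix any finite set of nonzero complex gray levels. For almost every probe, *all* images with these levels, of all sizes, are regular with one finite set $\mathcal K$.

Our objects are perturbations of an arbitrary regular object $x^0$:

$$x=x^0\circ e^{\zeta},\qquad \zeta(p)=\max\{-1,\min\{1,\eta\,\xi(p)\}\}, \tag{2.1}$$

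where the $\xi(p)$ are independent real standard Gaussian variables. The clipping only serves to keep the data bounded.

### 2.2. The model without regularization.

For $\sigma>0$, the model of [8] is

$$\text{LSPR:}\qquad \min_{u,z}\ \mathcal F_\sigma(u,z)=\frac\sigma2\|z-\mathcal Au\|^2+\mathcal B(|z|^2,f). \tag{2.2}$$

The metric $\mathcal B(g,f)$ is one of

$$\tfrac12\|\sqrt g-\sqrt f\|^2\ \ \text{(AGM)},\qquad \tfrac12\langle g-f\circ\log g,\mathbf 1\rangle\ \ \text{(IPM)},\qquad \tfrac12\|g-f\|^2\ \ \text{(IGM)}.$$

We eliminate $z$ and work with the loss

$$E(u)=\min_z\mathcal F_\sigma(u,z)-\mathcal B(f,f)\ge0 .$$

A local minimizer of $E$, together with an optimal $z$, is a local minimizer of (2.2).

All data lie in a fixed interval $[0,f_{\max}]$, with $f_{\max}\geq 1+\|\mathcal Ax\|_\infty^2$ for all objects (2.1). The positive constants $c,C,\gamma,\dots$ depend only on $\omega,\mathbf F,s,b,\mathcal B,\sigma,\mathcal K$ and $f_{\max}$. They do not depend on $L$, $\eta$ or the choice of $x^0$.

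We compare $u$ with $x$ through the ratio $v=u/x$. For $\psi:Q_j\to\mathbb C$, define

$$[\psi]_j=\max\Big\{\max_{Q_j}|\Re\psi|,\ \max_{Q_j}\Im\psi-\min_{Q_j}\Im\psi\Big\},$$

$$\Delta_j(v)=\min\big\{1,\ \inf\{[\psi]_j: e^\psi=v\text{ on }Q_j\}\big\}.$$

The first quantity is a real seminorm. The second is continuous in $v$ and vanishes exactly when $v$ is a unimodular constant on $Q_j$. If $[\psi]_j<1$, then $\Delta_j(e^\psi)=[\psi]_j$.

**Definition 2.** *Let $\varepsilon\in(0,\frac12)$ be the constant of Lemma 4.1. Block $j$ is a defect of $v$ if $\Delta_j(v)>\varepsilon$. On a circuit without defects, the degree of $v$ is the sum of the principal increments of $\arg v$, divided by $2\pi$.*

The increments around a unit square sum to zero whenever one of its corners has $\Delta_j<1$. Hence the degree is the same on all circuits $\Gamma_\rho$ of a defect-free annulus

$$\Omega(r,r')=\{j\in\mathbb Z^2:r\le|j|\le r'\}.$$

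For the same reason, a circuit of nonzero degree encloses a defect. We then speak of a *vortex*, whose charge is the degree.

On a non-periodic scan, every spurious critical point of $E$ must have defects.

**Proposition 2.** *Let the scan be non-periodic, $x$ regular and $f=|\mathcal Ax|^2$. If $u$ is a critical point of $E$ and $u/x$ has no defect, then $u=\varrho x$ with $|\varrho|=1$.*

See Appendix A.2. Our first main result shows that very little disorder is needed to make defects stable.

**Theorem 1.** *Let $x^0$ be regular, $L\ge C$ and $0<\eta\le(\log L)^{-2}$. Let $x$ be given by (2.1), and let $f=|\mathcal Ax|^2$. With probability at least*

$$1-\frac{(\log L)^\gamma}{\sqrt{\eta L}},$$

*LSPR has a local minimizer $(u,z)$ such that $u/x$ has degree one on a circuit of length at least $cL$, and*

$$c\le E(u)\le C\log L,\qquad \min_{|\varrho|=1}\frac{\|u-\varrho x\|}{\|x\|}\ge\frac c{\sqrt{\log L}} .$$

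### 2.3. The model with regularization.

Let $\mathcal R(u)$ be $\|u\|_0$, $\|u\|_1$ or the discrete total variation. The regularized model of [8] is

$$\text{Reg-LSPR:}\qquad\min_{u,z}\ \mathcal G(u,z)=\lambda\mathcal R(u)+\mathcal F_\sigma(u,z). \tag{2.3}$$

It includes LSPR as the case $\lambda=0$. We write $\Phi=E+\lambda\mathcal R$ for its reduced objective.

**Theorem 2.** *Let $x^0$ be regular, $0<\eta\le c$ and $L\ge\eta^{-\gamma}$. Let $x$ be given by (2.1). With probability at least $1-\exp(-\eta^\gamma L^2)$, there are $N\ge\eta^\gamma L^2$ circuits, bounding disjoint squares, with the following property.*

*For all $f\ge0$ with $\|f-|\mathcal Ax|^2\|_\infty\le\eta^\gamma$, all $\lambda\in[0,\eta^\gamma]$ and all $\mathbf q\in\{-1,0,1\}^N$, the model (2.3) has a local minimizer $(u,z)$ such that the degrees of $u/x$ on these circuits are $q_1,\dots,q_N$.*

*If $f=|\mathcal Ax|^2$ and $\lambda=0$, then moreover*

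$$c\|\mathbf q\|_1\le E(u)\le C\|\mathbf q\|_1\log(1/\eta).$$

These $3^N$ minimizers are distinct modulo a global phase. Together, Theorems 1 and 2 give a spurious minimizer with probability tending to one throughout the range $(\log L)^{3\gamma}/L\le\eta\le c$.

The randomness can also come from the detector.

**Corollary 2.1.** *Let $x^0$ be regular and unperturbed, and let $\nu,p_0>0$. Suppose that the entries of $f$ are independent, lie in $[0,f_{\max}]$, and have density at least $p_0$ within distance $\nu$ of the entries of $|\mathcal Ax^0|^2$. Then there is $c_0>0$, depending also on $\nu$ and $p_0$, with the following property.*

*For $L\ge1/c_0$, with probability at least $1-e^{-c_0L^2}$, there are $N\ge c_0L^2$ circuits on which every $\mathbf q\in\{-1,0,1\}^N$ is realized as the degrees of $u/x^0$ at a local minimizer of (2.3), for every $\lambda\in[0,c_0]$.*

This covers Gaussian noise of any positive variance, clipped to the range of the detector. The next statement has no regularity hypothesis.

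**Corollary 2.2.** *Fix $\omega$, $\mathbf F$, $s$, $\mathcal B$ and $\sigma$, and consider non-periodic scans with noiseless data. At least one of the following holds.*

*1) For every $b$, the patches that are not determined up to phase by their $(2b+1)^2$ diffraction patterns form a set of positive measure.*

*2) For all large $L$, there is a nonempty open set of objects for which LSPR has at least $e^{cL^2}$ non-global local minimizers, distinct modulo phase.*

**Remark 2.1.** For AGM, $E$ equals $\frac{\sigma}{1+\sigma}\mathcal B(|\mathcal Au|^2,f)$, so the results apply to the usual amplitude loss. They also hold for the quartic loss $\||\mathcal Au|^2-f\|^2$ of [19]. The only change is to use fourth powers instead of squares in the growth bounds (A.1) and in the proof of Lemma 4.2.

## 3. Consequences for the numerical algorithms.

Let $M=\mathcal A^*\mathcal A$, which is diagonal and positive definite. The P³ALM iteration [8] is

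$$\begin{aligned}
u^{k+1}&\in\arg\min_u\ \lambda\mathcal R(u)+\tfrac{c^k}2\big\|u-(1-\tfrac\sigma{c^k})u^k-\tfrac\sigma{c^k}M^{-1}\mathcal A^*z^k\big\|_M^2,\\
z^{k+1}&\in\arg\min_z\ \mathcal B(|z|^2,f)+\tfrac{d^k}2\big\|z-(1-\tfrac\sigma{d^k})z^k-\tfrac\sigma{d^k}\mathcal Au^{k+1}\big\|^2 .
\end{aligned} \tag{3.1}$$

**Theorem 3.** *Assume that $\lambda=0$ or that $\mathcal R$ is convex, and that $c^k>\sigma/2$ and $d^k>\sigma$. Each minimizer constructed in Theorems 1 and 2 has an open neighborhood that is invariant under (3.1), and on which $u/x$ has the prescribed degrees.*

See Appendix A.3. Defects also arise by themselves from a random start. Call an algorithm *local and odd* if, for $k\geq1$, the value $u^k(p)$ is an odd measurable function of the restriction of $u^0$ to $S_{2ak}(p)$.

With $z^0=\mathcal Au^0$ and $\operatorname{sign}(0)=0$ in the closed-form proximal maps of [8], P³ALM for LSPR is local and odd for all prescribed stepsizes. So are error reduction, HIO and RAAR.

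**Theorem 4.** *Let $x$ be any object without zeros, and fix the data. Suppose that the entries of $u^0$ are independent, almost surely nonzero, and symmetric under a change of sign. For any local and odd algorithm and any $1\le k\le cL$, with probability at least $1-\exp(-cL^2/k^2)$ there are at least $cL^2/k^2$ blocks with $\Delta_j(u^k/x)=1$.*

This is a rigorous form of Kibble's mechanism of defect formation [14]. See Appendix A.4 for the proof.

## 4. Landscape analysis.

We minimize the loss under the constraint that an annulus has no defects and a given degree, and then show that the constraint is inactive. There are three steps. Section 4.1 compares the loss with a discrete Dirichlet energy. Section 4.2 uses the randomness to release one constraint. Section 4.3 shows that the constraint remains inactive whatever happens far away, so that many annuli can be used at once.

### 4.1. Local estimates.

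For noiseless data, divide the loss of each frame equally among the blocks containing it. This gives

$$E(x\circ v)=\sum_je_j(v),$$

where $e_j$ depends only on $v|_{Q_j}$ and is invariant under constant phase factors. We write $e_j(v;\zeta)$ to display the dependence on $x=x^0\circ e^\zeta$, which enters both $u=x\circ v$ and the data.

**Lemma 4.1 (Block loss).** *There are $\varepsilon\in(0,\frac12)$ and $\eta_0\in(0,1)$ such that the following holds for real $\zeta$ with $\|\zeta\|_\infty\le\eta_0$ on $Q_j$. Let $K\ge3$ and $|v|\le K$. The constants $c,C,\ell$ below may depend on $K$.*

*1) $c\Delta_j(v)^2\le e_j(v)\le C\Delta_j(v)^2$.*

*2) The function $\psi\mapsto e_j(e^\psi)$ is smooth on $\{[\psi]_j<2\varepsilon\}$. There its second derivative in a direction $h$ lies between $c[h]_j^2$ and $C[h]_j^2$.*

*3) There is $\ell\geq1$ such that, for $\varphi(p)=e^{-|p-j_0|/\ell}$ with any center $j_0$, and for $0\le t\le\eta_0-\|\zeta\|_\infty$,*

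$$ct\varphi(j)\Delta_j(v)^2\le e_j(v;\zeta+t\varphi)-e_j(v;\zeta)\le Ct\varphi(j)\Delta_j(v)^2 .$$

Part 3) is the source of pinning: a defect costs more where the object is brighter.

A *constraint set* is a nonempty set of images $u$ defined by requiring $u/x$ to have no defect and a given degree on each of several annuli. Such a set is closed. It contains a neighborhood of any of its points at which $\Delta_j<\varepsilon$ on all these annuli.

**Lemma 4.2 (Uniform bound).** *There is a constant $K\ge3$ such that, for $\|\zeta\|_\infty\le1$, $0\le f\le f_{\max}$ and $0\le\lambda\le1$, the function $\Phi$ attains its minimum on every constraint set, and each minimizer satisfies $|u/x|\le K$.*

The proofs are in Appendices A.5 and A.6. We fix this $K$. Below, all functions $v$ are bounded by $K$, and $\|\zeta\|_\infty\le\eta_0$ on the blocks whose losses are compared.

For a given $v$ and a given center, put

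$$G(\rho)=\sum_{|j|\le\rho}\Delta_j(v)^2,\qquad g(\rho)=\sum_{\rho-a\le|j|\le\rho+a}\Delta_j(v)^2 .$$

By averaging, for every integer $\rho>a$ there is an integer $\rho'\in[2\rho,3\rho]$ with

$$\rho'g(\rho')\le C\big(G(4\rho)-G(\rho)\big). \tag{4.1}$$

**Lemma 4.3 (Filling).** *Let $\rho\ge C$ be an integer. In each case below there is a function $v'$ that equals $v$ outside $S_\rho$, is unimodular in $S_\rho$, and has the stated properties.*

*1) For every $v$, we can take $v'=1$ on $S_{\rho/2}$ and*
$$\sum_{|j|\le\rho+a}\Delta_j(v')^2\le C\big(1+\sqrt{\rho g(\rho)}\big)\log\rho.$$

*2) If $v$ has no defect and degree zero on $\Gamma_\rho$, we can achieve*
$$\max_{|j|\le\rho+a}\Delta_j(v')^2\le Cg(\rho),\qquad\sum_{|j|\le\rho+a}\Delta_j(v')^2\le C\rho g(\rho).$$

**Lemma 4.4 (Decay).** *There is $\alpha>0$ with the following property. Let $r\ge C$, and let $v$ have no defect in $S_r$ and satisfy $G(r)\le r^{1/3}$. Suppose that no change of $v$ in $S_{r-a}$ that keeps $S_r$ free of defects lowers $\sum e_j$ by more than $\tau$. Then*

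$$G(\sqrt r)\le C\big(r^{-\alpha}G(r)+\tau\big).$$

See Appendices A.7 and A.8. The second proof uses Widman's hole-filling technique [21].

We also need test functions. Identify the plane with $\mathbb C$ and put $\arg0=0$. For a large integer $R$ and bounded integers $q,q'$, let

$$V_{q,q'}(p)=\exp\big(\mathbf iq\arg p+\mathbf i(q'-q)\arg(p-6R)\big).$$

Then $\Delta_j(V_{q,q'})\le C/(1+\operatorname{dist}(j,\{0,6R\}))$. This function has no defect and degree $q$ on $\Omega(R,4R)$. It has no defect and degree $q'$ outside $S_{12R}$.

If $q'=0$, its phase has a bounded single-valued branch outside $S_{12R}$. Cutting this branch off linearly gives a *dipole* $V_q$, with

$$V_q=V_{q,0}\ \text{ on }S_{12R},\qquad V_q=1\ \text{ outside }S_{13R},\qquad\sum_j\Delta_j(V_q)^2\le Cq^2\log R. \tag{4.2}$$

### 4.2. Pinning one vortex.

Set $D=\lceil(\log R)^{4+2/\alpha}\rceil$ and $\bar k=\lfloor R/D\rfloor$. Consider the increasing annuli

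$$\Omega_k=\Omega(2R-kD,\ 3R+kD)\subset\Omega(R,4R),\qquad0\le k\le\bar k.$$

A *model problem* with parameter $\kappa_0$ consists of the following deterministic data.

- A set $J$ of at most $R^{\kappa_0}$ blocks, including all blocks in $S_{5R}$. Its loss is $E_J=\sum_{j\in J}e_j$.
- A closed set $\mathcal V$ of functions bounded by $K$ on the pixels of these blocks. Membership in $\mathcal V$ is unaffected by changes in $S_{5R}$ that respect this bound.
- An integer $q$. We write $\mathcal V_k$ for the functions in $\mathcal V$ with no defect and degree $q$ on $\Omega_k$.

We require that $\mathcal V_{\bar k}$ contain a function with $\sum_{j\in J}\Delta_j^2\le\kappa_0\log R$.

**Lemma 4.5 (Isolation).** *There is $\gamma_0$ with the following property. Consider a model problem with $R$ sufficiently large in terms of $\kappa_0$, and let $0<\eta\le(\log R)^{-2}$. Choose $k$ uniformly from $\{0,\dots,\bar k-1\}$, independently of $\xi$. With probability at least $1-(\log R)^{\gamma_0}/\sqrt{\eta R}$, we have $\|\xi\|_\infty\le\log R$ on the pixels of the problem, and*

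$$v\in\mathcal V_k,\quad E_J(v)\le\min_{\mathcal V_k}E_J+\frac1R\quad\Longrightarrow\quad\max_{j\in\Omega_k}\Delta_j(v)<\frac\varepsilon2. \tag{4.3}$$

The proof is in Appendix A.9, and its idea is as follows. The constrained minimum increases with $k$, but only by $O(\log R)$ in total, so a typical enlargement of the annulus costs very little. If the constraint were active, this enlargement would remove an incipient defect at almost no cost. Such a near tie is unlikely, because the cost of a defect is random.

*Proof of Theorem 1.* Put the origin at a central block and take $R=\lfloor L/30\rfloor$. Let $J$ contain all blocks, let $\mathcal V=\{|v|\le K\}$, and let $q=1$. By (4.2), this is a model problem. Fix a value of $k$ for which the probability bound of Lemma 4.5 holds.

On the event of that lemma, minimize $E$ over the constraint set given by degree one on $\Omega_k$. By Lemma 4.2, for every minimizer $u$ the ratio $v=u/x$ minimizes $E_J$ over $\mathcal V_k$. By (4.3), $u$ is an interior point of the constraint set, and hence a local minimizer of $E$. Comparison with $V_1$ gives $E(u)\le C\log L$. The annulus encloses a defect, so $E(u)\ge c$.

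It remains to bound the error. At least half of the circuits $\Gamma_\rho$ with $2R\le\rho\le3R$ satisfy

$$\sum_{j\in\Gamma_\rho}\Delta_j(v)^2\le CR^{-1}\log R.$$

Fix $|\varrho|=1$. On such a circuit, the argument of $v/\varrho$ makes a full turn in steps of size at most $\Delta_j(v)\le\varepsilon$. The steps that begin at points with $\Re(v/\varrho)\le0$ therefore have total size at least $\pi-2\varepsilon$. By the Cauchy–Schwarz inequality, the circuit has at least $cR/\log R$ such points, and $|v-\varrho|\ge1$ at each of them. Hence $\|u-\varrho x\|^2\ge cR^2/\log R$, whereas $\|x\|^2\le CL^2$. ∎

### 4.3. Pinning many vortices.

A union bound in Lemma 4.5 cannot handle a positive density of annuli. We show instead that the exterior of a large box acts on an annulus, up to a negligible error, through one of boundedly many model problems.

For integers $\kappa\ge2$ and $m_0\geq1$ to be fixed, set

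$$\rho_m=R^{\kappa m},\qquad R_*=R^{9\kappa m_0}.$$

For $q\in\{-1,0,1\}$, let $\mathcal C_k^q$ be the set of functions on $S_{2R_*}$ that are bounded by $K$ and have no defect and degree $q$ on $\Omega_k$. Call $v\in\mathcal C_k^q$ *almost minimal* if no change in $S_{R_*}$ that stays in $\mathcal C_k^q$ lowers $\sum e_j$ by more than $R^{-2}$. Nothing else is assumed about $v$ outside $S_{R_*}$.

**Lemma 4.6 (A neck without defects).** *There are constants $m_0$ and $q_0$ such that the following holds for each $\kappa\geq2$ and all sufficiently large $R$. Every almost minimal $v$ satisfies $G(\rho_{3m_0})\le C\kappa m_0\log R$. Moreover, for some $m\in[m_0,2m_0)$, it has no defect on $\Omega(\rho_m,\rho_{m+1})$, and its degree $q'$ there satisfies $|q'|\le q_0$.*

To each triple $(m,q,q')$ we associate a model problem. Its set $J$ consists of the blocks in $S_{\rho_{m+1}}$. Its set $\mathcal V$ consists of the functions bounded by $K$ with no defect and degree $q'$ on the *neck* $\Omega(\rho_m,\rho_{m+1})$. The required test function is $V_{q,q'}$.

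**Lemma 4.7 (Exchange across the neck).** *There is a constant $\kappa$ such that the following holds for all sufficiently large $R$. If $v$, $m$ and $q'$ are as in Lemma 4.6, then the model problem $(m,q,q')$ has a function $\tilde v\in\mathcal V_k$ with*

$$\tilde v=v\ \text{ on }S_{5R},\qquad E_J(\tilde v)\le\min_{\mathcal V_k}E_J+\frac1R .$$

The proofs are in Appendices A.10 and A.11. The first adapts comparison and clearing-out arguments from Ginzburg–Landau theory [6, 17]. The second is a decay estimate of Saint-Venant type [20].

*Proof of Theorem 2.* Take $R=\lceil\eta^{-2}\rceil$, and consider a box $S_{2R_*}$ inside the scan. The number of triples $(m,q,q')$ is bounded, and the failure probability in Lemma 4.5 tends to zero with $\eta$. For small $\eta$ we can therefore fix $k$ so that, with probability at least $\frac12$, both of the following hold:

- $\|\xi\|_\infty\le\log R$ on the whole box;
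- (4.3) holds for all the triples.

We then call the box a *trap*. This event depends only on $\xi$ in the box. By Lemmas 4.6 and 4.7, in a trap,

$$\text{every almost minimal }v\in\mathcal C_k^q\text{ satisfies }\Delta_j(v)<\varepsilon/2\text{ on }\Omega_k. \tag{4.4}$$

For $L\ge10R_*$, the scan contains $N_0\ge(L/10R_*)^2$ disjoint boxes, each with its own value of $k$. By Hoeffding's inequality, the number $N$ of traps is at least $N_0/4$ with probability at least $1-e^{-N_0/8}$. Since $R_*\le\eta^{-C}$, the stated bounds on $N$ and on the probability hold for a large constant $\gamma$.

Given $\mathbf q$, $f$ and $\lambda$, prescribe the degree $q_l$ on the annulus of the $l$th trap. The product of $x$ with the corresponding dipoles shows that this constraint set is nonempty. Let $u$ minimize $\Phi$ on it. By Lemma 4.2, $v=u/x$ is bounded by $K$.

Consider a change of $v$ in the square $S_{R_*}$ of one trap that respects the bound $K$ and the constraint. The loss of each measurement is locally Lipschitz in positive data (Appendix A.5), and each local term of $\mathcal R$ is bounded. The resulting changes in $\Phi$ and in $\sum e_j$ therefore differ by at most

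$$CR_*^2\Big(\lambda+\max_{\text{frames in the box}}\big\|f_i-|\mathcal A_ix|^2\big\|_\infty\Big)\le R^{-2}, \tag{4.5}$$

provided that $\gamma$ is large. Here $f_i$ denotes the data of frame $i$. Thus $v$ is almost minimal in every trap. By (4.4), all constraints are inactive, and $u$ is a local minimizer of $\Phi$. The required circuits are the circuits $\Gamma_{2R}$ of the traps.

In the noiseless case with $\lambda=0$, the upper bound on $E(u)$ follows from (4.2). The lower bound holds because every trap with $q_l\ne0$ contains a defect. ∎

*Proof of Corollary 2.1.* Choose a fixed $\eta$ as above, so small that $\eta\log R<\varepsilon/2$, that $\eta^\gamma\le\nu/2$, and that a perturbation with $\|\zeta\|_\infty\le\eta\log R$ changes each intensity by at most $\nu/2$. In every box, fix one realization of $\zeta$ that makes it a trap, and put $\zeta=0$ elsewhere. Let $x=x^0\circ e^\zeta$.

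The data of a box lie within $\eta^\gamma$ of $|\mathcal Ax|^2$ with probability at least $(p_0\eta^\gamma)^{CR_*^2}$, which does not depend on $L$. These events are independent, so a positive fraction of them occur, except with probability $e^{-c_0L^2}$. Apply the preceding proof to those boxes, noting that (4.5) involves only their own data. Since $x/x^0$ is positive and $\|\zeta\|_\infty<\varepsilon/2$, the ratio $u/x^0$ has no defect on the circuits and has the same degrees as $u/x$. ∎

*Proof of Corollary 2.2.* Suppose that 1) fails. By Proposition 1, almost every patch is regular for some $b$. Hence almost every object with period $2a+1$ in both directions is regular, with a finite set $\mathcal K$. Take one as $x^0$, fix a small $\eta$, and fix a realization $x$ for which Theorem 2 holds.

The noiseless data of every object sufficiently close to $x$ are admissible in that theorem. For $\mathbf q\ne0$, the resulting minimizer has a defect in a trap. The loss of that block is at least $c$ for the data of $x$, and so remains positive for nearby data. Since the global minimum is zero, these $3^N-1$ minimizers are not global. ∎

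## 5. Conclusions and future works.

For two-dimensional ptychography, the convergence to a critical point established in [8] cannot in general be upgraded to recovery of the object. Local well-posedness makes the loss comparable to a Dirichlet energy for the phase, and very weak disorder then pins its vortices. This holds for every probe without zeros and every overlap for which regular objects exist, and for all three metrics.

Our constants are not explicit and may be large for wide probes. The results therefore do not conflict with successful reconstructions on moderate scans, such as those in [8].

Several questions remain. The force on a vortex at distance $L$ from its partner is heuristically of order $1/L$, which suggests that the scale in Theorem 1 is optimal up to logarithms. We have not proved this. Theorems 3 and 4 show that defects are created and that some are stable, but not that a random start ends at a spurious minimizer. Finally, the proof uses locality and a complex unknown, so it does not cover coded diffraction patterns or a real-valued constraint. It would be interesting to combine it with algorithms that synchronize phases across the whole scan, in the spirit of [3].

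## Appendix A. Proofs.

### A.1. Proof of Proposition 1.

1) We follow the factorization approach of [11, 9]. Let $P_i$ be the polynomial of bidegree $(w-1,w-1)$ whose coefficients are $\omega\circ x(i+\cdot)$. Let $P_i^*$ be obtained by reversing and conjugating this array.

Whether the probe or the patch is generic, $P_i$ is almost surely irreducible, is not proportional to $P_i^*$, and has no zero on the detector grid. For irreducibility, note that products of nonconstant factors of bidegrees $(n_1,n_2)$ and $(n_1',n_2')$ form a set of codimension at least $n_1n_2'+n_1'n_2>0$. In particular, (R1) holds.

The oversampled intensities determine $P_iP_i^*$. If $h$ satisfies the equation in (R3), the polynomial $H_i$ of its $i$th frame satisfies $H_iP_i^*+P_iH_i^*=0$. Hence $P_i$ divides $H_i$, and $H_i$ is an imaginary multiple of $P_i$. The multiples agree because the windows overlap. This proves (R3).

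If $u$ has the same data as $x$, unique factorization shows that its $i$th polynomial is a unimodular multiple of $P_i$ or of $P_i^*$. Take horizontally adjacent frames $i,i'$ and vertically adjacent pixels $p,p'$ in their overlap. The quotient $(u/x)(p)\big/(u/x)(p')$ lies in $\{1,r_i\}\cap\{1,r_{i'}\}$, where $r_i$ and $r_{i'}$ correspond to the reversed alternatives.

The numbers $r_i,r_{i'}$ are Laurent monomials in the generic entries and their conjugates. Each contains a quotient of two conjugated entries, and these lie in different columns for $i$ and $i'$. Thus $1,r_i,r_{i'}$ are almost surely distinct. No frame is reversed, and the overlaps give (R2).

2) Condition (R1) holds almost everywhere. The derivative of the polynomial map $x\mapsto|\mathcal A_Qx|^2$ has constant rank on an open set of full measure. If its kernel had dimension at least two there, the constant rank theorem would give fibers of dimension at least two, contradicting (R2). Hence the kernel is $\mathbf i\mathbb Rx$. ∎

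### A.2. Proof of Proposition 2.

The phase increments of $u/x$ sum to zero around every elementary square of pixels. Since the domain is a square, $u=x\circ e^\psi$ with $[\psi]_j\le\varepsilon$ for all $j$. By Lemma 4.1, the function $t\mapsto E(x\circ e^{t\psi})$ is smooth and convex on $[0,1]$. It vanishes at $0$ and has zero derivative at $1$, so $E(u)=0$. Thus every $\Delta_j(u/x)$ vanishes, and $u/x$ is a unimodular constant. ∎

### A.3. Proof of Theorem 3.

Let $\mathcal U$ be the constraint set used in the construction. We showed that all minimizers of $\Phi$ on $\mathcal U$ are interior points. Since $\Phi$ is continuous and coercive, $\beta:=\inf_{\partial\mathcal U}\Phi>\min_{\mathcal U}\Phi$. Hence

$$\mathcal N=\{(u,z):u\in\operatorname{int}\mathcal U,\ \mathcal G(u,z)-\mathcal B(f,f)<\beta\}$$

is an open neighborhood of the minimizer.

Let $(u^k,z^k)\in\mathcal N$. The optimality conditions in (3.1) give the usual descent inequalities

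$$\begin{aligned}
\mathcal G(u^{k+1},z^k)&\le\mathcal G(u^k,z^k)-(c^k-\tfrac\sigma2)\|u^{k+1}-u^k\|_M^2,\\
\mathcal G(u^{k+1},z^{k+1})&\le\mathcal G(u^{k+1},z^k)-\tfrac12(d^k-\sigma)\|z^{k+1}-z^k\|^2.
\end{aligned}$$

Since $\mathcal G(\cdot,z^k)$ is convex, $\Phi\le\mathcal G(\cdot,z^k)-\mathcal B(f,f)<\beta$ on the segment from $u^k$ to $u^{k+1}$. This segment cannot meet $\partial\mathcal U$, so $(u^{k+1},z^{k+1})\in\mathcal N$. ∎

### A.4. Proof of Theorem 4.

Define $v(p)=u^k(p)/x(p)$ when this is nonzero, and $v(p)=u^0(p)$ otherwise. Then $v$ is almost surely nowhere zero, and $v(p)$ is an odd function of $u^0$ on $S_{2ak}(p)$.

Take $\rho=2ak+1$ and a square $S_{2\rho}$ inside the scan. Multiply $u^0$ on its four quadrants by independent uniform signs $\varsigma_1,\dots,\varsigma_4$, assigning the axes arbitrarily. This preserves the law of $u^0$. Condition on the original values.

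Let $T_l$ be the sum of the principal increments of $\arg v$ along the side of $\Gamma_\rho$ from quadrant $l$ to quadrant $l+1$, with indices modulo $4$. It depends only on $\varsigma_l$ and $\varsigma_{l+1}$, and is unchanged when both are reversed. Reversing $\varsigma_l$ alone changes the sign of $v$ at exactly one of the two end corners, and so changes $T_l$ by an odd multiple of $\pi$. Therefore

$$T_l=\alpha_l+\beta_l\varsigma_l\varsigma_{l+1},\qquad\beta_l\ne0 .$$

For fixed $\varsigma_3,\varsigma_4$, the coefficient of $\varsigma_1\varsigma_2$ in $\sum_lT_l$ is nonzero. Hence $\sum_lT_l\ne0$ with probability at least $\frac14$. In that case, some block in $S_\rho$ has $\Delta_j(u^k/x)=1$.

For $k\le cL$, the scan contains at least $cL^2/k^2$ disjoint translates of $S_{2\rho}$, and the corresponding events are independent. Hoeffding's inequality completes the proof. ∎

### A.5. Proof of Lemma 4.1.

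The loss is a sum of scalar terms $\mu(y,f)$, with $y$ an entry of $\mathcal Au$ and

$$\mu(y,f)=\min_{r\ge0}\Big\{\frac\sigma2(r-|y|)^2+\mathcal B(r^2,f)-\mathcal B(f,f)\Big\}.$$

This function is nonnegative and vanishes exactly when $|y|^2=f$. We use three further properties.

*Growth.* For all three metrics, $\mathcal B(r^2,f)-\mathcal B(f,f)\ge cr^2-C$ when $0\le f\le f_{\max}$. Together with the choice $r=\sqrt f$, this gives

$$c|y|^2-C\le\mu(y,f)\le C|y|^2+C. \tag{A.1}$$

*Smoothness.* For $(y,f)$ in a compact subset of $\mathbb C\times(0,\infty)$, the minimizing $r$ stays in a compact set on which the bracket is smooth. Hence $\mu$ is locally Lipschitz there. When $|y|^2=f>0$, the minimizer $r=\sqrt f$ is unique and nondegenerate. By the implicit function theorem, $\mu$ is smooth near such points, and its second derivative in $|y|$ is positive.

*Scaling.* The function $\mathcal B(r^2,f)-\mathcal B(f,f)$ is homogeneous of degree two or four in $(r,\sqrt f)$. Hence

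$$\mu(ty,t^2f)\ge t^2\mu(y,f)\qquad(t\ge1). \tag{A.2}$$

By (R1), $e_j(e^\psi;\zeta)$ is jointly smooth in $\psi$, $\zeta$ and the patch, near $\psi=\zeta=0$. Its Hessian in $\psi$ at that point is a positively weighted sum of the squared entries of

$$\Re\big(\overline{\mathcal A_Qx}\circ\mathcal A_Q(x\circ h)\big).$$

By (R3), this vanishes only if $[h]_j=0$. The function is invariant under adding an imaginary constant to $\psi$, and $[\cdot]_j$ is a norm on the quotient space. Compactness of $\mathcal K$ now gives 2) for small $\varepsilon$ and $\eta_0$. Only finitely many choices of frame weights occur in a block, so the constants are uniform.

The value and the gradient vanish at $\psi=0$. Thus 2) gives 1) when $\Delta_j(v)\le\varepsilon$. On $\{\Delta_j\ge\varepsilon\}$, the block loss is bounded below by a positive constant, by (R2), (A.1) and compactness. This persists for small $\zeta$. The block loss is also bounded above when $|v|\le K$, which proves 1).

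Next, for $\|\zeta\|_\infty,\|\zeta'\|_\infty\le\eta_0$,

$$|e_j(v;\zeta)-e_j(v;\zeta')|\le C\|\zeta-\zeta'\|_\infty\Delta_j(v)^2 . \tag{A.3}$$

If $\Delta_j(v)>\varepsilon$, this follows from the Lipschitz property. Otherwise, $\nabla_\zeta e_j(e^\psi;\zeta)=O([\psi]_j^2)$, since the value and the $\psi$-gradient vanish at $\psi=0$ for every $\zeta$.

The upper bound in 3) follows from (A.3). For the lower bound, (A.2) gives

$$e_j(v;\zeta+t\varphi(j))-e_j(v;\zeta)\ge2t\varphi(j)e_j(v;\zeta).$$

On $Q_j$ we have $|\varphi-\varphi(j)|\le C\varphi(j)/\ell$. By (A.3), replacing the constant $\varphi(j)$ by $\varphi$ costs at most $C\ell^{-1}t\varphi(j)\Delta_j(v)^2$. By 1), this is absorbed when $\ell$ is large. ∎

### A.6. Proof of Lemma 4.2.

The function $\Phi$ is lower semicontinuous, and it is coercive by (A.1). It therefore has a minimizer $u$ on the closed constraint set.

Center the coordinates at any pixel, and put $H(\rho)=\sum_{p\in S_\rho}|u(p)|^2$ for $\rho\geq1$. Inside $S_\rho$, truncate the modulus of $u$ at the level $3\|x\|_\infty$. No pixel of a constrained block changes, so the new image is admissible.

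Consider the frame losses and the regularization terms that meet $S_\rho$. Since $\omega$ has no zeros and $\mathbf F$ is an isometry, (A.1) shows that their sum before truncation is at least $cH(\rho)-C\rho^2$. After truncation, it is at most $C\rho^2+C(H(\rho+2a)-H(\rho))$. Minimality gives

$$H(\rho)\le\vartheta H(\rho+2a)+C\rho^2$$

with a constant $\vartheta<1$. Since $H$ is bounded on the finite domain, iteration yields

$$H(1)\le C\sum_{l\ge0}\vartheta^l(1+2al)^2\le C.$$

Finally, $|x|\ge c$. ∎

### A.7. Proof of Lemma 4.3.

Write $g=g(\rho)$. By the Cauchy–Schwarz inequality,

$$\sum_{\rho-a\le|j|\le\rho+a}\Delta_j(v)\le C\sqrt{\rho g}. \tag{A.4}$$

Parametrize $\partial S_\rho$ by arclength. For $0\ne p\in S_\rho$, let $t(p)$ be the parameter of its radial projection to the boundary, and let $h(p)=\rho-|p|$ be its depth. Both are $C$-Lipschitz on $\{|p|\ge\rho/3\}$. Let $\chi$ be a $C/\rho$-Lipschitz cutoff that equals $1$ for $h\le\rho/4$ and $0$ for $h\ge\rho/2$.

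1) Put $\arg0=0$. The circular distance between the arguments of $v$ at $j\in\Gamma_\rho$ and at the next point is at most $\pi\Delta_j(v)$. Choose all arguments in $(\beta-2\pi,\beta]$. For uniform $\beta\in[0,2\pi)$, the cut crosses a given short arc with probability equal to its length divided by $2\pi$. Hence some $\beta$ gives arguments whose total variation is at most twice the sum of the circular distances.

Linear interpolation produces a periodic function $\theta_0$, with $|\theta_0|\le2\pi$ and total variation $T\le C\sqrt{\rho g}$. In $S_\rho$, set

$$v'=e^{\mathbf i\chi\theta},\qquad\theta(p)=\frac1{2(h(p)+1)}\int_{t(p)-h(p)-1}^{t(p)+h(p)+1}\theta_0 .$$

The derivatives of this average in $t$ and $h$ are bounded by the oscillation of $\theta_0$ on the interval, divided by $h+1$.

For a block $j$ of depth $h=\max\{0,\rho-|j|\}\le\rho/2+a$, let $T_j$ be the variation of $\theta_0$ on an arc of length $C(h+1)$ centered at $t(j)$. The squared oscillation of $\chi\theta$ on $Q_j\cap S_\rho$ is at most

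$$C\frac{\min\{1,T_j\}^2}{(h+1)^2}+\frac C{\rho^2}\le C\frac{T_j}{(h+1)^2}+\frac C{\rho^2}.$$

At a fixed depth, each boundary point belongs to at most $C(h+1)$ of the arcs. Summing over blocks and depths gives $C(T\log\rho+1)$.

A block that meets both $S_\rho$ and its complement contains a point of $\Gamma_\rho$. Comparing phases at that point gives $\Delta_j(v')\le C(\Delta_j(v)+T_j)$. Since $\Delta_j\le1$, (A.4) bounds the sum of $\Delta_j(v')^2$ over these blocks by $C\sqrt{\rho g}$. The same bound covers the unchanged blocks with $|j|\le\rho+a$. This proves 1).

2) Since the degree is zero, we can choose a periodic argument $\theta_0$ whose increments are bounded by $\Delta_j(v)$. Let $\bar\theta$ be one of its values. Then $|\theta_0-\bar\theta|\le C\sqrt{\rho g}$. In $S_\rho$, put

$$v'(p)=\exp\big(\mathbf i\bar\theta+\mathbf i\chi(p)(\theta_0(t(p))-\bar\theta)\big).$$

On a block where $v'$ is not constant,

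$$\Delta_j(v')\le C\sqrt{g/\rho}+C\sum_{i\in\Gamma_\rho:\ \operatorname{dist}(t(i),t(j))\le C}\Delta_i(v)+\mathbf 1_{\{|j|\ge\rho-a\}}\Delta_j(v).$$

The sum has boundedly many terms, and each $i$ occurs for at most $C\rho$ blocks. Both estimates follow. ∎

### A.8. Proof of Lemma 4.4.

Let $\sqrt r\le\rho\le r/4$ be an integer, and choose $\rho'$ by (4.1). Then $g(\rho')\le Cr^{-1/6}$. The degree on $\Gamma_{\rho'}$ is zero, because it encloses no defect.

For large $r$, the filling of Lemma 4.3, part 2), has no defect and is an admissible change. By Lemma 4.1,

$$G(\rho)\le C\big(G(4\rho)-G(\rho)\big)+C\tau .$$

Thus $G(\rho)\le\vartheta G(4\rho)+\tau$ with $\vartheta=C/(C+1)$. Iterating over the powers of $4$ between $\sqrt r$ and $r$ proves the lemma. ∎

### A.9. Proof of Lemma 4.5.

In this proof, constants may depend on $\kappa_0$. Put $\gamma_0=6+2/\alpha$ and $\delta=\sqrt{\eta/R}$. We may assume that $\sqrt{\eta R}\ge(\log R)^{\gamma_0}$, so that

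$$\delta\ge1/R,\qquad\delta/\eta=(\eta R)^{-1/2}\le(\log R)^{-6}.$$

The event $\{\|\xi\|_\infty>\log R\}$ has probability at most $1/R$. Whenever $\|\xi\|_\infty\le2\log R$, there is no clipping in (2.1) and Lemma 4.1 applies. The minima $E_k^\star=\min_{\mathcal V_k}E_J$ then satisfy

$$0\le E_0^\star\le\dots\le E_{\bar k}^\star\le C\log R. \tag{A.5}$$

Hence the fraction of indices $k$ with $E^\star_{k+1}-E^\star_k>\delta$ is at most

$$\frac{C\log R}{\bar k\delta}\le\frac{CD\log R}{\sqrt{\eta R}}. \tag{A.6}$$

Fix $k$ and $j\in\Omega_k$. Let $\mathcal E_j$ be the event that all of the following hold:

- $\|\xi\|_\infty\le\log R$;
- $E_{k+1}^\star-E_k^\star\le\delta$;
- some $v\in\mathcal V_k$ satisfies $E_J(v)\le E_k^\star+\delta$ and $\Delta_j(v)\ge\varepsilon/2$.

It remains to bound $\sum_j\mathbb P(\mathcal E_j)$.

Let $\varphi(p)=e^{-|p-j|/\ell}$ on the pixels of the problem, and define

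$$W_j(v)=\sum_{i\in J}\varphi(i)\Delta_i(v)^2.$$

Write $\xi=\xi^\perp+t\varphi/\|\varphi\|$. The variable $t$ is standard Gaussian and independent of $\xi^\perp$, and $1\le\|\varphi\|\le\|\varphi\|_1\le C$.

Condition on $\xi^\perp$, and let $T$ be the set of values of $t$ for which $\mathcal E_j$ occurs. Suppose that $T$ is nonempty. Its points satisfy $|t|\le C\log R$. Within distance $1$ of its convex hull we have $\|\xi\|_\infty\le2\log R$. For $t'<t$ in that range and every $v$, Lemma 4.1, part 3), gives

$$c\eta(t-t')W_j(v)\le E_J(v;t)-E_J(v;t')\le C\eta(t-t')W_j(v). \tag{A.7}$$

*Step 1: the set $T$ is short.* Let $t'<t$ belong to $T$. Let $v$ be a function witnessing $\mathcal E_j$ at $t$, so that $W_j(v)\ge\varepsilon^2/4$. Let $v^\star$ minimize $E_J(\cdot;t')$ over $\mathcal V_{k+1}$.

All blocks in $S_D(j)$ belong to $\Omega_{k+1}$. A change of $v^\star$ in $S_{D-a}(j)$ that creates no defect stays in $\mathcal V_{k+1}$, since some circuit of the annulus is untouched. By (A.5), Lemma 4.4 applies with $r=D$ and $\tau=0$. It gives

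$$W_j(v^\star)\le C\big(D^{-\alpha}+e^{-\sqrt D/\ell}\big)\log R=o(1).$$

Since $v^\star\in\mathcal V_k$ and $t'\in T$, we have

$$E_J(v;t)\le E_J(v^\star;t)+\delta,\qquad E_J(v^\star;t')\le E_J(v;t')+\delta .$$

Adding these inequalities and using (A.7), we obtain

$$\eta(t-t')\big(cW_j(v)-CW_j(v^\star)\big)\le2\delta.$$

Therefore $\operatorname{diam}T\le C\delta/\eta$.

*Step 2: just below $T$, minimizers concentrate near $j$.* Fix $t\in T$ with a witness $v$, and put

$$I=[\,t-2/\log R,\ t-1/\log R\,].$$

For $t'\in I$, let $v'$ be any minimizer of $E_J(\cdot;t')$ over $\mathcal V_k$. Then $E_J(v;t)\le E_J(v';t)+\delta$ and $E_J(v';t')\le E_J(v;t')$. By (A.7),

$$cW_j(v)-CW_j(v')\le(\delta/\eta)\log R=o(1).$$

Thus $W_j(v')\ge c_1$ for a constant $c_1>0$.

Let $\mathcal D_j$ be the event that $\|\xi\|_\infty\le2\log R$ and that every minimizer over $\mathcal V_k$ has $W_j\ge c_1$. We have shown that $\mathcal D_j$ occurs throughout $I$.

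*Step 3: summation.* The set $T\cup I$ has diameter $O(1/\log R)$ and lies within distance $O(\log R)$ of zero. The Gaussian density therefore varies on it by a bounded factor. Comparing the lengths of $T$ and $I$, and integrating over $\xi^\perp$, we get

$$\mathbb P(\mathcal E_j)\le C(\delta/\eta)(\log R)\,\mathbb P(\mathcal D_j).$$

When $\|\xi\|_\infty\le2\log R$, any minimizer $v'$ over $\mathcal V_k$ satisfies

$$\sum_jW_j(v')\le C\sum_i\Delta_i(v')^2\le C\log R.$$

So at most $C\log R$ of the events $\mathcal D_j$ occur together. Consequently,

$$\sum_{j\in\Omega_k}\mathbb P(\mathcal E_j)\le\frac{C(\log R)^2}{\sqrt{\eta R}} .$$

Together with (A.6), this proves the lemma. ∎

### A.10. Proof of Lemma 4.6.

The constants in the first two steps do not depend on $\kappa$ or $m_0$.

*Step 1: logarithmic growth.* Put $G_l=G(4^l)$, and suppose that $30R\le4^l\le R_*/4$. Choose $\rho'$ by (4.1) with $\rho=4^l$. Apply Lemma 4.3, part 1), and multiply the result by the dipole $V_q$. This gives a competitor in $\mathcal C_k^q$, so

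$$G_l\le C_0\,l\big(1+\sqrt{G_{l+1}-G_l}\big) \tag{A.8}$$

with a constant $C_0\ge1$.

Suppose that $4^n\ge30R$, that $4^{2n+1}\le R_*$, and that $G_n\ge128C_0^2n$. For $n\le l<2n$, (A.8) gives $\sqrt{G_{l+1}-G_l}\ge G_l/(4C_0n)$. The numbers $y_l=G_l/(4C_0n)^2$ thus satisfy

$$y_{l+1}\ge y_l+y_l^2,\qquad y_n\ge8/n.$$

As long as $y_l\le1$, its reciprocal decreases by at least $\frac12$ at each step. Hence $y_l\ge2$ after at most $n/4+2$ steps, and from then on it is at least squared at each step. For large $n$, this gives $y_{2n}\ge2^{2^{n/2}}$. That contradicts the trivial bound $G_{2n}\le(2\cdot4^{2n}+1)^2$.

We conclude that $G(\rho)\le C_1\log\rho$ for $30R\le\rho\le R_*^{1/3}=\rho_{3m_0}$. This is the first assertion.

*Step 2: distant defects are expensive.* Let $j$ be a defect with $R^2\le|j|\le\rho_{2m_0}$, and let $G^j$ denote the function $G$ centered at $j$. Suppose that

$$G^j(4\rho)-G^j(\rho)\le\varepsilon_1$$

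for some integer $\rho$ with $C\le\rho\le|j|/16$, where $\varepsilon_1$ is a small constant.

Choose $\rho'$ by (4.1). By (A.4), the circuit $\Gamma_{\rho'}(j)$ has no defect and total phase variation at most $C\sqrt{\varepsilon_1}$, so its degree is zero. The square it bounds is far from $\Omega_k$. Lemma 4.3, part 2), and almost minimality give

$$\Delta_j(v)^2\le C(\varepsilon_1+R^{-2})<\varepsilon^2,$$

a contradiction. Summing over powers of $4$, we obtain $G^j(|j|/4)\ge c_2\log|j|$.

*Step 3: choice of the neck.* Choose one defect in each annulus $\Omega(\rho_m,\rho_{m+1})$, $m_0\le m<2m_0$, that contains any. For indices $m$ of equal parity, the squares $S_{|j|/4}(j)$ are disjoint. Each contributes at least $c_2\kappa m_0\log R$ to

$$G(\rho_{3m_0})\le3C_1\kappa m_0\log R.$$

So at most $6C_1/c_2$ annuli contain defects. Taking $m_0>6C_1/c_2$ leaves one without defects.

If its degree is $q'$, each of its circuits satisfies $\sum_{j\in\Gamma_\rho}\Delta_j^2\ge(2\pi q')^2/(8\rho)$. Summing over $\rho$ gives $c\,q'^2\kappa\log R\le3C_1\kappa m_0\log R$, which bounds $|q'|$. ∎

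### A.11. Proof of Lemma 4.7.

Let $v^\star$ minimize $E_J$ over $\mathcal V_k$. Both $v$ and $v^\star$ satisfy $\sum_{j\in J}\Delta_j^2=O_\kappa(\log R)$. Lemma 4.4 with $r=R$ shows that, uniformly on $\Omega(2\rho_m,\rho_{m+1}/2)$,

$$\Delta_j(v)+\Delta_j(v^\star)=o(1)\qquad(R\to\infty).$$

The two degrees on the neck agree. Hence $v^\star=ve^h$ there, with a single-valued $h$ satisfying $[h]_j\le\Delta_j(v)+\Delta_j(v^\star)$.

Consider the shells $\{4^l<|j|\le4^{l+1}\}$ contained in $\Omega(2\rho_m,\rho_{m+1}/2)$. There are at least $\kappa\log_4R-4$ of them. Let $H_l$ be the sum of $[h]_j^2$ over shell $l$.

*Cutoffs.* Let $\chi_l$ decrease linearly from $1$ at $|p|=2\cdot4^l$ to $0$ at $|p|=3\cdot4^l$, and be constant elsewhere. Let $\theta_l$ be the mean of $\Im h$ over the pixels within distance $2a$ of this transition region. On a block that meets the region,

$$[\chi_l(h-\mathbf i\theta_l)]_j\le[h]_j+C4^{-l}\max_{Q_j}|\Im h-\theta_l|.$$

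The right side is $o(1)$, as one sees by summing the increments of $h$ along a path of length $O(4^l)$. The discrete Poincaré inequality on a square annulus of bounded aspect ratio also gives

$$\sum_{j\in\text{shell }l}[\chi_l(h-\mathbf i\theta_l)]_j^2\le CH_l. \tag{A.9}$$

Write $v=e^\psi$ on a block, and put $\hat e(\psi)=e_j(e^\psi)$. For any $\phi$ with $[\phi]_j=o(1)$, Taylor's formula and Lemma 4.1, part 2), give

$$\hat e(\psi+\phi)+\hat e(\psi+h-\phi)-\hat e(\psi)-\hat e(\psi+h)\le C\big([h]_j^2+[\phi]_j^2\big). \tag{A.10}$$

Indeed, the first-order terms sum to $(D\hat e(\psi)-D\hat e(\psi+h))\phi=O([h]_j[\phi]_j)$. If $\phi=h/2$ up to an imaginary constant, strong convexity bounds the left side by $-c[h]_j^2$.

*Step 1: some $H_l$ is very small.* For two shells $l<l'$, define

$$\tilde h=\chi_{l'}(h-\mathbf i\theta_{l'})-\chi_l(h-\mathbf i\theta_l).$$

This function equals $h-\mathbf i\theta_{l'}$ between the two shells. It extends by an imaginary constant to the inside and by zero to the outside.

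The function $ve^{\tilde h/2}$ is an admissible competitor for $v$. The function $v^\star e^{-\tilde h/2}$ has no defect on the neck and belongs to $\mathcal V_k$. The sum of the two changes in loss is therefore at least $-R^{-2}$. By (A.9), (A.10) and strong convexity,

$$\sum_{l<i<l'}H_i\le C\big(H_l+H_{l'}+R^{-2}\big).$$

Hence

$$\sum_{l<i<l'}H_i\le\vartheta\sum_{l\le i\le l'}H_i+R^{-2},$$

where $\vartheta<1$ does not depend on $\kappa$. Iterating from the two ends of the neck, we find a middle shell with

$$H_l\le O_\kappa(R^{-c\kappa}\log R)+CR^{-2}.$$

Fix $\kappa$ with $c\kappa\ge3$. Then $H_l\le CR^{-2}$ for large $R$.

*Step 2: exchange of the interiors.* Multiply $v^\star$ by a constant phase so that $\theta_l=0$. On shell $l$, define

$$v'=ve^{\chi_lh},\qquad\tilde v=v^\star e^{-\chi_lh}.$$

Extend $v'$ by $v^\star$ on the inside and by $v$ on the outside. Extend $\tilde v$ by $v$ on the inside and by $v^\star$ on the outside. Then $v'$ is an admissible competitor for $v$, and $\tilde v\in\mathcal V_k$ agrees with $v$ on $S_{5R}$.

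Away from shell $l$, the sum of the two block losses is unchanged. On that shell, it increases in total by at most $CH_l$, by (A.9) and (A.10). Replacing $v$ by $v'$ lowers its loss by at most $R^{-2}$. Therefore

$$E_J(\tilde v)\le E_J(v^\star)+CH_l+R^{-2}\le\min_{\mathcal V_k}E_J+\frac1R$$

for large $R$. ∎
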